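\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\begin{document}

\title{Latency-Optimal Storage over Weighted Trees: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the placement of $k$ files on a weighted network of $n\ge k$ nodes, each holding one possibly coded file. Pathegama and Cadambe proved that every tree with positive edge weights admits an assignment in which each node finds all $k$ files on $k$ closest nodes, and that such an assignment can be built in $O(n^2)$ time. It minimizes the average retrieval latency under uniform demand. We give a short, self-contained proof of this theorem, including the time bound. The nodes are visited in order of distance from a root, and each stores the file whose nearest existing copy is farthest away. Correctness follows from one two-case observation about balls in a tree, and ties need no treatment. We also derive the same authors' NP-completeness theorem for general networks, for every fixed $k\ge3$, directly from $3$-coloring, using a gadget of Kaplan and Shamir.
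\end{abstract}

\section{Introduction}

When the servers of a storage system are far apart, the time needed to read a file depends mainly on where the file is kept. Acharya, Kumar, and Cadambe~\cite{AKC} modeled this by a weighted graph on $n$ nodes, each storing one linear combination of $k$ original files. The best a node can hope for is that its $k$ closest nodes, itself included, hold the $k$ original files. An assignment that achieves this at all nodes at once is called \emph{greedy}, and no assignment, coded or not, has a smaller average latency.

Pathegama and Cadambe~\cite{PC} proved two theorems about greedy assignments. On general networks, deciding whether one exists is NP-complete for each fixed $k\ge3$. On weighted trees, one exists for every $k\le n$ and can be found in $O(n^2)$ time. The tree theorem is their main structural result, and our purpose is to give a simpler proof of it. We use the following rule.

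\begin{quote}
\emph{Visit the nodes in order of distance from a root. At each node, store the file that is currently slowest to retrieve there.}
\end{quote}

\begin{example}\label{ex:star}
Let $k=3$, and join a root $A$ to leaves $B,C,D$ by edges of lengths $1,2,3$. A file that is stored nowhere has infinite latency, so $A,B,C$ receive different files, say $W_1,W_2,W_3$. These copies are at distances $3,4,5$ from $D$, which therefore receives $W_3$. The three closest nodes are $\{A,B,C\}$ for each of $A,B,C$, and $\{A,B,D\}$ for $D$. Both sets hold all three files, so the assignment is greedy.
\end{example}

An uncoded assignment is greedy exactly when every ball that repeats a file contains all the files (Section~\ref{sec:model}). This criterion gives a brief derivation of the hardness theorem (Section~\ref{sec:hard}). In Section~\ref{sec:tree}, which is independent of Section~\ref{sec:hard}, we check that the rule meets the criterion on every weighted tree.

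\subsection{Related Work}

The model and the latency lower bound are from~\cite{AKC}, where the existence of an uncoded scheme meeting the bound is expressed as a vertex-coloring problem. The proof of the tree theorem in~\cite{PC} computes the $k$ closest nodes of every node and fills these sets one after another. It uses a separator lemma, a claim that identifies the part of each set already filled, an induction along the tree, and a perturbation of the weights to remove ties. Our proof has one lemma, which is applied once. It does not compute or compare these sets, and it needs neither an inductive invariant nor a perturbation.

The existence part of the tree theorem can also be assembled from classical results. The balls of a weighted tree form a balanced, indeed totally balanced, hypergraph~\cite{Giles,Tamir,HKS}. By a theorem of Berge~\cite[Ch.~5]{Berge}, a balanced hypergraph has a $k$-coloring in which each edge $B$ receives $\min\{k,|B|\}$ colors. For totally balanced hypergraphs, Kaplan and Shamir~\cite{KS} gave a linear-time algorithm for the closely related domatic partition problem. We invoke none of these results, but we take an idea from this literature: the balls through a node farthest from the root are nested (see~\cite{HKS,KT}). Lemma~\ref{lem:recenter} is an explicit form of that property. It lets us make each choice from the distances to a single node, without constructing a hypergraph.

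Choosing the file whose nearest copy is farthest is the local step in the replica placement protocol of Ko and Rubenstein~\cite{KR}. They repeat it until it stabilizes and obtain approximation guarantees on general networks. Our contribution is the observation, with its direct proof, that on a tree a single pass in order of depth is exactly optimal.

For hardness, the proof in~\cite{PC} starts from the NP-hardness of the domatic number~\cite{KS}. We skip this intermediate problem by applying the gadget of~\cite{KS} (see also~\cite[Lemma~6]{RR}) to file assignments, padded with $k-3$ universal nodes. We claim no new idea in that reduction.

\section{System Model and Latency Metrics}\label{sec:model}

We keep the notation of~\cite{PC}. A network is a connected graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and positive edge weights. Its shortest-path distance is $\tau$. A \emph{ball} is a set
\[
  B(u,r)=\{z\in V:\tau(u,z)\le r\},\qquad u\in V,\ r\ge0.
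\]

The original files $W_1,\dots,W_k$, with $k\le n$, are treated as independent symbols over a finite field. An \emph{assignment} $X$ gives each node $i$ a linear combination $X_i$ of them, in such a way that $X_1,\dots,X_n$ span all the files. It is \emph{uncoded} if every $X_i$ is a nonzero multiple of some $W_j$. We then say that $i$ stores a copy of $W_j$.

The latency $\ell_j^{(i)}$ is the least $r$ for which $W_j$ lies in the span of $\{X_z:z\in B(i,r)\}$. The average latency is
\[
  L_{\mathrm{avg}}(X)=\frac1{nk}\sum_{i=1}^n\sum_{j=1}^k\ell_j^{(i)}.
\]

\paragraph{Distance profile}
List the distances from $i$ to all nodes as $0=\lambda_1^{(i)}\le\dots\le\lambda_n^{(i)}$. Fewer than $j$ nodes cannot span $j$ files, so the $j$-th smallest latency at $i$ is at least $\lambda_j^{(i)}$. This gives the bound of~\cite{AKC}:
\begin{equation}\label{eq:bound}
  L_{\mathrm{avg}}(X)\ge\frac1{nk}\sum_{i=1}^n\sum_{j=1}^k\lambda_j^{(i)}.
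\end{equation}

\paragraph{Greedy assignments}
Equality in~\eqref{eq:bound} holds for precisely the following assignments.

\begin{definition}[\cite{PC}]
An assignment is \emph{greedy} if, at every node $i$, the lists $\ell_1^{(i)},\dots,\ell_k^{(i)}$ and $\lambda_1^{(i)},\dots,\lambda_k^{(i)}$ agree up to order.
\end{definition}

We restate the definition in terms of balls, which avoids any choice among equidistant nodes.

\begin{proposition}\label{prop:ball}
An assignment is greedy if and only if it is uncoded and every ball that stores some file twice stores all $k$ files.
\end{proposition}

\begin{proof}
In a greedy assignment each node has a file at latency $0$, so the assignment is uncoded. In an uncoded assignment, the number of latencies at $i$ that are at most $r$ equals the number of distinct files in $B=B(i,r)$. The number of $\lambda_1^{(i)},\dots,\lambda_k^{(i)}$ that are at most $r$ is $\min\{k,|B|\}$. The two lists agree up to order exactly when these counts agree for all $r$. The counts agree exactly when $B$ has no repeated file or has all $k$ files.
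\end{proof}

\section{Hardness on General Networks}\label{sec:hard}

In this section, edge weights are rational numbers written in binary.

\begin{theorem}[{\cite[Theorem~III.1]{PC}}]\label{thm:hard}
Fix $k\ge3$. It is NP-complete to decide whether a network has a greedy assignment of $k$ files, and it remains so when all edge weights equal $1$.
\end{theorem}

We use one external fact: deciding whether a graph has a proper vertex coloring with three colors is NP-complete~\cite{GJS}.

\begin{proof}
The problem is in NP, since we can guess a file for each node and check Proposition~\ref{prop:ball} on the at most $n^2$ balls.

Let $H$ be an instance of $3$-coloring. We may assume that it has at least two edges and no isolated vertex. Take a set $U$ of $k-3$ new nodes and form a clique on $V(H)\cup U$. For each edge $e=ab$ of $H$, add a node $z_e$ adjacent to $a$, $b$, and all of $U$. Give every edge weight $1$. The sets
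\[
  Q_e=B(z_e,1)=\{z_e,a,b\}\cup U
\]
are cliques of size $k$ that cover the network, so every ball is a singleton or contains some $Q_e$. By Proposition~\ref{prop:ball}, an assignment is greedy if and only if it is uncoded and each $Q_e$ stores all $k$ files.

In such an assignment $U$ takes $k-3$ files, and the other three files properly color $H$. Conversely, given a proper coloring of $H$ by $W_1,W_2,W_3$, give each $z_e$ the color missing from the ends of $e$, and place the other $k-3$ files on $U$. Then each $Q_e$ stores all $k$ files.
\end{proof}

\begin{corollary}[{\cite[Corollary~III.2]{PC}}]
For each fixed $k\ge3$, finding an assignment that minimizes $L_{\mathrm{avg}}$ is NP-hard.
\end{corollary}

\begin{proof}
By~\eqref{eq:bound}, a minimizer is greedy if and only if the network has a greedy assignment. Proposition~\ref{prop:ball} tests the minimizer in polynomial time.
\end{proof}

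\section{Greedy Assignments on Weighted Trees}\label{sec:tree}

We now prove the main theorem. As usual, an addition or comparison of distances counts as one step.

\begin{theorem}[{\cite[Theorem~IV.1]{PC}}]\label{thm:tree}
Every tree with $n$ nodes and positive edge weights has a greedy assignment of $k$ files for each $k\le n$. One can be computed in $O(n^2)$ time.
\end{theorem}

Choose any root, and call the weighted distance from the root to a node its \emph{depth}. Number the nodes $1,\dots,n$ by nondecreasing depth, breaking ties arbitrarily. The following lemma says that, on the nodes up to $v$, any ball containing $v$ coincides with a ball centered at $v$.

\begin{lemma}\label{lem:recenter}
In a tree numbered in this way, let $B$ be a ball and let $v\in B$. There is an $s\ge0$ such that, for all nodes $z\le v$,
\[
  z\in B\iff\tau(v,z)\le s.
\]
\end{lemma}

\begin{proof}
Write $B=B(u,r)$, and let $m$ be the lowest common ancestor of $u$ and $v$ (possibly $u$ or $v$ itself). Put $a=\tau(u,m)$, $b=\tau(v,m)$, and $s=r-a+b$. Since $a+b=\tau(u,v)\le r$, we have $s\ge2b$.

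If $z$ is in the subtree rooted at $m$, then $\tau(m,z)\le b$, because $z$ is no deeper than $v$. Hence $\tau(u,z)\le a+b\le r$ and $\tau(v,z)\le2b\le s$, so both conditions hold.

Otherwise, the paths from $z$ to $u$ and to $v$ both pass through $m$, and each condition says that $\tau(m,z)\le r-a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For $v=1,\dots,n$ in turn, let $X_v$ be any file $W_j$ that maximizes
\[
  d_j(v)=\min\{\tau(v,z):z<v,\ X_z=W_j\},
\]
where $\min\emptyset=\infty$. The first $k$ nodes receive distinct files, so $X$ is an uncoded assignment.

Suppose that a ball $B$ contains nodes $x<v$ that both store $W_j$. Take $s$ from Lemma~\ref{lem:recenter}. For every file $W_t$,
\[
  d_t(v)\le d_j(v)\le\tau(v,x)\le s.
\]
Thus $W_t$ is stored at some $z<v$ with $\tau(v,z)\le s$, and this $z$ lies in $B$. So $B$ stores all $k$ files, and $X$ is greedy by Proposition~\ref{prop:ball}.

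Sorting by depth takes $O(n\log n)$ time. For each $v$, one traversal of the tree from $v$ finds $d_1(v),\dots,d_k(v)$ in $O(n)$ time. The total is $O(n^2)$.
\end{proof}

\begin{remark}
It is not enough to visit parents before children. If the nodes of Example~\ref{ex:star} are visited in the order $A,D,C,B$, the rule gives $B$ and $D$ the same file. The ball of radius $4$ around $D$ is $\{A,B,D\}$, and it then repeats one file and misses another.
\end{remark}

\section{Discussion and Future Work}

On a weighted tree, one pass of the farthest-file rule attains the latency lower bound at every node. The correctness argument uses the tree only through Lemma~\ref{lem:recenter}, so it applies to any network whose nodes can be numbered to satisfy the conclusion of that lemma.

We have not revisited the two further propositions of~\cite{PC}, on cycles whose number of nodes is a multiple of $k$ and on unit-weight graphs of large minimum degree. It would be interesting to know on which networks some visiting order makes the rule optimal, and how much latency a single pass can lose when the distances are only close to those of a tree.

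\end{document}
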